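# Rank Overlap Determines the Communication Complexity of Multivariate Linear Regression for Feature-Distributed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In feature-distributed regression, each computing node holds the response and some of the predictors. Existing algorithms exchange vectors whose length is the sample size $n$. This paper shows that, for a multivariate response, the need for such messages is governed by one integer. This is the *overlap* $\omega$: the sum $r$ of the ranks of the coefficient matrices, minus the rank of the matrix obtained by stacking them. When $\omega=0$, one round with $O(r^2\log n)$ bits, plus one bit per node, attains the centralized minimax rate. In general, for well-conditioned Gaussian models with $q$-dimensional predictors and a $d$-dimensional response, the minimax squared error with $b$ bits is of order $r(q+d)/n+\omega rq/b$. This holds when $q\ge\min\{r,d\}$ and $n$ and $b$ exceed polynomial thresholds. The lower bound allows unlimited interaction among any number of nodes. We also determine the minimax rate when the error covariance is unknown.

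**Keywords:** Communication complexity, Distributed computing, Reduced-rank regression, Multi-view data, Minimax lower bounds

## 1 Introduction

When the predictors of a regression are stored on different nodes, no node observes their joint covariance. The usual remedy is to exchange fitted values or residuals (Bellet et al., 2015; Richtárik and Takáč, 2016). Huang and Tsay (2023) showed that the cost of this exchange need not grow with the number of predictors. Their two-stage relaxed greedy algorithm (TSRGA) estimates a sparse, low-rank multivariate regression by sending $O_p(\mathfrak s_n(n+d))$ numbers per node, up to logarithmic factors, where $\mathfrak s_n$ measures sparsity. The factor $n$ remains. For a scalar response, Chen and Zhang (2026) recently proved that a cost at least linear in $n$ is unavoidable.

This paper asks whether the factor $n$ is needed for a multivariate response. Our starting point is the *local revelation* condition of Huang and Tsay, under which a node can find, from its own data, subspaces that contain its coefficient matrix. It turns out that the response can reveal much more. A model of total rank $r$ has $r$ predictive factors, and these are what TSRGA in effect transmits. But the response, which every node already holds, contains noisy copies of $r-\omega$ independent linear combinations of those factors. Only $\omega$ combinations are missing.

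We prove that this count gives the communication complexity.

First, if $\omega=0$, no vector of length $n$ has to be sent. The nodes jointly broadcast a single $r\times r$ matrix. They then recover every rank and attain the centralized rate, although the correlations between their predictors are unknown (Theorem 1).

Second, we find the optimal trade-off between error and bits for every $\omega$ (Theorem 3). For example, when $d\le q$, the centralized rate costs
$$\Theta(\omega n+r^2\log n)\ \text{bits},$$
apart from an overhead proportional to the number of nodes.

Third, the linear cost is not confined to worst cases. It arises near every reduced-rank model with positive overlap (Theorem 5).

Finally, Section 4 quantifies the additional cost of an unknown error covariance. To our knowledge, neither the logarithmic regime nor the dependence on the overlap was previously known.

We use the following notation. For a matrix $A$, we write $\sigma_l(A)$ for its $l$-th largest singular value, $A^+$ for its Moore–Penrose inverse, and $\|A\|_{op}$ and $\|A\|_F$ for its operator and Frobenius norms. Projectors are orthogonal, $e_1$ is the first coordinate vector, and $a\wedge b=\min\{a,b\}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the conditioning parameter $\mu$ introduced below, and they may change between lines. The symbol $\asymp$ denotes equality up to such constants.

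## 2 Distributed framework and algorithms

In this section, we specify the model and the rules of communication. We then describe one algorithm for models without overlap and another for general models.

### 2.1 Model and distributed framework

Consider the multi-view regression of Li et al. (2019) and Huang and Tsay (2023),
$$y_t=\sum_{j=1}^pB_j^\top x_{t,j}+\epsilon_t,\qquad t=1,\dots,n,\tag{1}$$
where $y_t\in\mathbb R^d$ and $x_{t,j}\in\mathbb R^q$. In matrix form, $Y=\sum_jX_jB_j+E=XB+E$, where $B\in\mathbb R^{pq\times d}$ stacks the $B_j$. Put
$$J=\{j:B_j\ne0\},\qquad r_j=\operatorname{rank}(B_j),\qquad r=\sum_jr_j,\qquad\omega(B)=r-\operatorname{rank}(B).$$
Thus $\omega(B)=0$ exactly when the row spaces of the $B_j$ are linearly independent.

The predictors are partitioned among $M$ nodes. Each node holds $Y$ and at least one $X_j$. In a *$b$-bit protocol*, the nodes broadcast at most $b$ bits in total. The next speaker and the decision to stop are determined by the earlier bits, $Y$, and shared randomness. The value of a bit may also depend on the speaker's data and private randomness. At the end, as in TSRGA, the owner of $X_j$ outputs $\hat B_j$, using its own data and the transcript. Rounds and local computation are unrestricted.

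Below, to *round* a number means to clip it to $[-n,n]$ and replace it by the nearest multiple of $1/n$. The result takes $O(\log n)$ bits. Our algorithms stop and output zero if they exhaust their budget or if a required inverse does not exist.

### 2.2 A one-round demixing algorithm

Suppose $\omega(B)=0$ and the errors have covariance $\sigma^2I$. The row space of $B$ contains an $r_j$-dimensional space of directions $w$ such that $B_iw=0$ for all $i\ne j$. Along these directions, regressing $Yw$ on $X_j$ alone leaves only noise. The owner of $X_j$ can therefore find them without help. Once the directions of all predictors are public, the response can be demixed.

**Algorithm 1.** The inputs are $\sigma^2$ and $\tau=1/(8\mu^3)$.

1. Every node computes the same matrix $\hat Q$ of orthonormal eigenvectors of $n^{-1}Y^\top Y-\sigma^2I$ whose eigenvalues exceed $\tau$.
2. Let $P_j=X_jX_j^+$. The owner of $X_j$ computes
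$$T_j=\hat Q^\top\{n^{-1}Y^\top(I-P_j)Y-\sigma^2I\}\hat Q.$$
It takes orthonormal eigenvectors of $T_j$ with eigenvalues at most $\tau$, and rounds them to form the possibly empty matrix $\hat W_j$.
3. Each node broadcasts its columns, each preceded by the bit 1, and ends with the bit 0. Let $\hat W$ collect all these columns.
4. Let $[\hat W^{-1}]_j$ be the rows of $\hat W^{-1}$ that correspond to $\hat W_j$. Output
$$\hat B_j=X_j^+Y\hat Q\hat W_j[\hat W^{-1}]_j\hat Q^\top,$$
which is zero if $\hat W_j$ is empty.

### 2.3 A two-stage algorithm for overlapping models

With overlap, some moments that involve two nodes must be estimated from transmitted data. We use a subsample for these moments and the whole sample for the others. The estimating equations are weighted so that the subsample contributes a variance proportional to the overlap.

**Algorithm 2, first stage.** Let $m_0=\lceil(n\wedge b)^{3/4}\rceil$, and let $\gamma$ be a lower bound on the nonzero singular values of the $B_j$. Let $\tilde\Xi$ be the second-moment matrix of the rounded pilot data $(x_t,y_t)$, $t\le m_0$.

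Start with $\hat J=\emptyset$. For $j\notin\hat J$, the owner of $X_j$ computes
$$\tilde R_j=\tilde\Xi_{jy}-\tilde\Xi_{j\hat J}\tilde\Xi_{\hat J\hat J}^{-1}\tilde\Xi_{\hat Jy}.$$
Each node reports with one bit whether it has a predictor with $\|\tilde R_j\|_F>\gamma/(2\mu)$. The first such node broadcasts the rounded pilot data of one such predictor, which joins $\hat J$. This is repeated until no predictor qualifies.

All nodes then compute $\tilde\Xi_{\hat J\hat J}^{-1}\tilde\Xi_{\hat Jy}$ and keep, in each block, the singular components larger than $\gamma/2$. Call the result $\tilde B$.

**Algorithm 2, second stage.** Keep only the predictors with $\tilde B_j\ne0$, and output zero for the rest. Let $\tilde\Sigma$ be the corresponding submatrix of $\tilde\Xi$. The following quantities are public.

- $U_j$ is an orthonormal basis of the column space of $\tilde B_j$, and $U=\operatorname{diag}(U_j)$. The projector onto the row space of $\tilde B_j$ is $\Pi_j$.
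- Given the singular value decomposition $\tilde B=\sum_l\tilde\sigma_la_lv_l^\top$, put $F=\sum_{l:\tilde\sigma_l\ge1/(2\mu)}\tilde\sigma_l^{-1}a_lv_l^\top$. Then $N=UU^\top-F\tilde B^\top$ is a projector.
- $\Omega=g(\tilde B^\top\tilde B)$, where $g(u)=1/\max\{u,(2\mu)^{-2}\}$.

Let $m=(n-m_0)\wedge\lfloor cb/r\rfloor$ for a small constant $c$, with $r$ read off from $\tilde B$. Write $\bar{\mathbb E}$ for the average over all non-pilot observations, and $\bar{\mathbb E}_m$ for the average over the first $m$ of them.

For these $m$ observations, the owners replace each coordinate of $U^\top x_t$ by one of its two neighboring integers, independently and without bias. They do this twice and broadcast the results $f_t'$ and $f_t''$ in signed unary code. Put $x_t'=Uf_t'$ and $x_t''=Uf_t''$, and define
$$\begin{aligned}
G^{(1)}&=F\{\bar{\mathbb E}[yy^\top]-\bar{\mathbb E}[yx^\top]\tilde B-I\},\\
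G^{(2)}&=N\{\bar{\mathbb E}[xy^\top]-\bar{\mathbb E}_m[x'x''^\top]\tilde B\},\\
G_j^{(3)}&=\bar{\mathbb E}[x_j(y-\tilde B_j^\top x_j)^\top]-\sum_{i\ne j}\bar{\mathbb E}_m[x_jx_i'^\top]\tilde B_i.
\end{aligned}$$
The identity matrix in $G^{(1)}$ is the error covariance. The owners broadcast rounded versions of $\bar{\mathbb E}[x_jy^\top]$ and $G_j^{(3)}$, from which every node forms
$$\hat G=(G^{(1)}+G^{(2)})\Omega+\big((I-U_jU_j^\top)G_j^{(3)}\Omega\Pi_j\big)_j.$$
Let $\mathcal P$ be the projection
$$\mathcal PZ=UU^\top Z+\big((I-U_jU_j^\top)Z_j\Pi_j\big)_j.$$
The output is $\hat B=\tilde B+\hat\Delta$, where $\hat\Delta$ lies in the range of $\mathcal P$ and solves the linear system
$$\mathcal P(\tilde\Sigma\hat\Delta\Omega)=\hat G.\tag{2}$$

### 2.4 Related algorithms and lower bounds

For scalar predictors, $\omega(B)=0$ is the full-row-rank condition under which MUSIC (Schmidt, 1986) recovers a joint support (Feng and Bresler, 1996). Lee et al. (2012) treat noise and rank defects in that problem. Step 2 of Algorithm 1 is a block analogue of this idea. It also resembles limited-information estimation (Anderson and Rubin, 1949) and the search for scalar components (Tiao and Tsay, 1989). These works do not study communication. What we add is that the locally found directions suffice for rate-optimal estimation, and that the rank defect measures the number of bits required.

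Algorithm 2 combines forward selection (see Ing and Lai, 2011), a one-step correction (van der Vaart, 1998), and randomized rounding. Its division into screening and estimation follows TSRGA. The new ingredient is the choice of estimating equations and of the weight $\Omega$.

Chen and Zhang (2026) obtain the order $Mn\log n$ for sparse scalar regression. Their parameter class and their accounting of uploads and broadcasts differ from ours. Hadar et al. (2019) bound the information that two interacting parties can obtain about a correlation. Rahmani et al. (2025) and Tan and Han (2026) study covariance matrices. Our Lemma 7 is a multi-party matrix version of the Fisher information bound of Hadar et al., and it borrows their device of shifting correlations by common randomness. Auddy et al. (2026) encode regression coefficients in cross-covariances to prove lower bounds under privacy constraints. Our constructions do so too, while also preserving the ranks.

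## 3 Communication complexity

In this section, we give guarantees for the two algorithms and show that no protocol improves on their order. Proofs are in Appendices A and B.

### 3.1 Assumptions

Let $\mathcal M(r,\omega)$ be the class of models (1) that satisfy the following conditions.

**(C1)** The $x_t$ are i.i.d. $N(0,\Sigma)$, where $\Sigma$ is unknown and $\mu^{-1}I\preceq\Sigma\preceq\mu I$.

**(C2)** The $\epsilon_t$ are i.i.d. $N(0,I_d)$ and independent of the predictors.

**(C3)** $\sum_jr_j=r$, $\|B\|_{op}\le\mu$, and $\sigma_{r_j}(B_j)\ge\gamma$ for $j\in J$.

**(C4)** $\sigma_{r-\omega}(B)\ge\mu^{-1}$.

(C1) allows $p\gg n$ and correlated nodes. (C2) describes a known error covariance after whitening, and is relaxed in Section 4. (C3) includes a minimum signal condition, as in Huang and Tsay (2023). If all nonzero singular values of $B$ are at least $\mu^{-1}$, then (C4) holds with $\omega=\omega(B)$. Otherwise it also counts nearly dependent directions as overlap, so no spectral gap is assumed.

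Let $\mathcal R(n,b)$ be the infimum of all $\varrho$ for which some $b$-bit protocol satisfies
$$\mathbb P(\|\hat B-B\|_F^2\le\varrho)\ge3/4\quad\text{for every model in }\mathcal M(r,\omega).$$
In statements about minimax risks, we assume
$$\mu\ge5,\qquad0<\gamma\le\frac1{2\sqrt r},\qquad q\ge3,\qquad2\le r\le M,\qquad1\le r-\omega\le r\wedge d.$$
These restrictions leave room for the lower-bound constructions. Put $D=\max\{r,q,d,\gamma^{-1}\}$.

### 3.2 Main results

The guarantee for Algorithm 1 is deterministic, so it requires neither Gaussian nor independent observations. Let $P_0$ project onto the column space of $XB$, and define
$$\xi_j=\|n^{-1}E^\top E-\sigma^2I\|_{op}+n^{-1/2}\big(\|P_0E\|_{op}+\|P_jE\|_{op}+1\big),\qquad\xi=\max_{j\in J}\xi_j.$$

**Theorem 1.** *Suppose $\omega(B)=0$ and the nonzero singular values of $B$ lie in $[\mu^{-1},\mu]$. Suppose also that, for every $j$, the eigenvalues of $n^{-1}X_{J\cup\{j\}}^\top X_{J\cup\{j\}}$ lie in $[\mu^{-1},\mu]$. If $\max_{j\le p}\xi_j\le c$ and $\sqrt r\,\xi\le c$, then Algorithm 1 sends at most $M+Cr^2\log n$ bits, and*
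$$\operatorname{rank}(\hat B_j)=r_j\ \text{ for all }j,\qquad\|\hat B-B\|_F^2\le Cr\xi^2.$$

If $d>r$, the variance $\sigma^2$ need not be known. By (4) in Appendix A and Weyl's inequality, the smallest eigenvalue of $n^{-1}Y^\top Y$ is within $C\xi$ of it. This eigenvalue can be used instead, as in Lee et al. (2012).

**Corollary 2.** *In $\mathcal M(r,0)$, suppose $n\ge C\{r(q+d)+\log p\}$, and run Algorithm 1 with $2\mu$ in place of $\mu$. With probability at least $0.99$, it sends at most $M+Cr^2\log n$ bits, recovers all ranks, and has squared error at most $Cr(q+d)/n$.*

This number of bits does not involve $p$, $q$ or $d$. Our main result covers every overlap.

**Theorem 3.** *There is a constant $C_0$, depending only on $\mu$, such that if*
$$n\wedge b\ge\{D\log(np)\}^{C_0}\quad\text{and}\quad b\ge C_0MD^3,\tag{3}$$
*then*
$$c\left\{\frac{r(q+d)}n+\frac{\omega rq}b\right\}\le\mathcal R(n,b)\le C\left\{\frac{r(q+d)}n+\frac{\omega r\{q+(r\wedge d)\}}b\right\}.$$
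*The bounds match when $q\ge r\wedge d$. The upper bound is attained by Algorithm 1 if $\omega=0$, and by Algorithm 2 otherwise.*

The first term is a lower bound even for centralized estimators that know $J$ and $\Sigma$. Let $b^*$ be the least budget with $\mathcal R(n,b)\le3Cr(q+d)/n$, where $C$ is the constant in Theorem 3.

**Corollary 4.** *Suppose $q\ge r\wedge d$, $M\le r^2\log n$, and $n\ge\{D\log(np)\}^{C_1}$ for a sufficiently large constant $C_1$. Then*
$$b^*\asymp\omega n\,\frac q{q+d}+r^2\log n.$$

The restriction on $M$ serves only to absorb the overhead of polling the nodes. The next result shows that overlap is costly near each individual model.

**Theorem 5.** *Let each node hold one predictor. Fix a Gaussian model with $\Sigma\succ0$ that satisfies (C2), $r_j<q$ for all $j$, and $\omega(B)>0$. Then there are a smooth curve of models $(B^{(u)},\Sigma^{(u)})$, with the same ranks $r_j$ and starting from the given model at $u=0$, and a model-dependent constant $c>0$ with the following property. For all $n,b\ge1$, every $b$-bit protocol satisfies*
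$$\max_{v\in\{0,u\}}\mathbb P_v\big(\|\hat B-B^{(v)}\|_F^2>cu^2\big)>\frac14,\qquad\text{where }u=\frac c{(b+\sqrt n)^{1/2}}.$$

If $b=o(n)$, then $nu^2\to\infty$. Hence, for fixed dimensions and fixed ranks $r_j<q$, locally uniform root-$n$ estimation is possible with $o(n)$ bits *if and only if* $\omega(B)=0$. In that case $O(\log n)$ bits suffice, by Corollary 2.

**Example 1 (Two predictive factors).** Huang and Tsay (2023) illustrate local revelation with $B_1=u_1v_1^\top$ and $B_2=u_2v_2^\top$, where $v_1$ and $v_2$ are linearly independent. TSRGA sends vectors of length $n$ at every iteration. Algorithm 1 sends two vectors of length two in total. If $v_1$ and $v_2$ are parallel and $q\ge2$, Theorem 5 shows that order $n$ bits are necessary.

**Example 2 (Multi-task regression).** Suppose $d$ tasks share $r\le d$ relevant scalar predictors, and the $r\times d$ matrix of their coefficients has all singular values in $[\mu^{-1},\mu]$. Corollary 2 gives exact selection and squared error $O(rd/n)$ with $M+O(r^2\log n)$ bits.

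**Example 3 (Few responses).** Suppose $d<r$, $d\le q$, and $B$ has $d$ singular values in $[\mu^{-1},\mu]$. Then $\omega=r-d$, and Corollary 4 gives $b^*\asymp(r-d)n$. A scalar response is the most expensive case. There, the cost is of the order of one bit per observation for every relevant predictor.

## 4 Unknown error covariance

Both algorithms use the error covariance to recognize how much of the response is signal. Suppose now that (C2) is replaced by $\epsilon_t\sim N(0,\Psi)$, where $\Psi$ is unknown and $\mu^{-1}I\preceq\Psi\preceq\mu I$. Denote the resulting minimax risk by $\mathcal R^{\mathrm u}(n,b)$. Algorithm 2 still applies if we set $F=0$ and $N=UU^\top$.

**Theorem 6.** *Under (3),*
$$\mathcal R^{\mathrm u}(n,b)\asymp\frac{r(q+d)}n+\frac{\omega rq+r^2(r\wedge d)}b.$$

No relation between $q$ and $r\wedge d$ is required here. An unknown covariance restores a cost linear in $n$, but this cost is small for large blocks. When $\omega=0$, the two terms balance at $b\asymp nr^2/(q+d)$.

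## 5 Conclusion

A multivariate response carries information between the nodes at no cost, and the overlap counts the predictive factors that it fails to carry. Without overlap, logarithmically many bits attain the centralized rate. With overlap, the cost is linear in the sample size and proportional to the overlap.

Several questions remain. We have not optimized the exponent in (3) or the dependence on $\mu$, which includes the signal-to-noise ratio. With known error covariance and $\omega>0$, our bounds do not match when $q\ll r\wedge d$. It would also be useful to remove the minimum signal condition and the Gaussian assumption from Theorem 3.

## Appendix A. Proofs of the upper bounds

We use two standard facts.

**(F1)** (Weyl's inequality; Davis and Kahan, 1970.) Let $S_0\succeq0$ have a kernel of dimension $k$ and nonzero eigenvalues at least $2\tau$. Let $S$ be symmetric with $\|S-S_0\|_{op}\le\varepsilon\le\tau/2$. Then $S$ has exactly $k$ eigenvalues that are at most $\tau$. Their spectral projector is within $C\varepsilon/\tau$ of the projector onto $\ker S_0$ in operator norm. Any orthonormal basis of their eigenspace is within $C\sqrt k\,\varepsilon/\tau$ of some orthonormal basis of $\ker S_0$ in Frobenius norm.

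**(F2)** (Vershynin, 2018, Theorem 4.6.1.) With probability at least $1-2\exp(-u^2)$, the singular values of an $a\times a'$ standard Gaussian matrix are within $C(\sqrt{a'}+u)$ of $\sqrt a$.

**Proof of Theorem 1.** Let $Z=XB$, so that $\|Z\|_{op}\le C\sqrt n$. For $P\in\{0,P_j\}$, we have $Z^\top(I-P)E=Z^\top(P_0-P)E$. Expanding $Y=Z+E$ therefore gives
$$\|n^{-1}Y^\top(I-P)Y-\sigma^2I-n^{-1}Z^\top(I-P)Z\|_{op}\le C\xi_j.\tag{4}$$

Let $\Pi$ project onto the row space of $B$. The matrix $n^{-1}Z^\top Z$ has the same range as $\Pi$, and its $r$ nonzero eigenvalues are at least $\mu^{-3}$. By (4) and (F1), $\hat Q$ has $r$ columns and $\|\Pi-\hat Q\hat Q^\top\|_{op}\le C\xi\le1/2$. Thus $A=B\hat Q$ has $r$ singular values in $[1/(2\mu),\mu]$, and
$$\|B-A\hat Q^\top\|_F\le C\sqrt r\,\xi.\tag{5}$$

Since $\operatorname{rank}(A_j)\le r_j$ and $\operatorname{rank}(A)=r$, each $A_j$ has rank $r_j$. Write $A_j=O_jL_j$, where $O_j$ has $r_j$ orthonormal columns. Stacking the $L_j$ gives an invertible $r\times r$ matrix $L$ with the same singular values as $A$. Let $L_{-j}$ omit the block $L_j$. Its $r-r_j$ singular values are at least $1/(2\mu)$.

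The noiseless version of $T_j$ is
$$n^{-1}\hat Q^\top Z^\top(I-P_j)Z\hat Q=A_{J\setminus\{j\}}^\top S_jA_{J\setminus\{j\}},$$
where $S_j\succeq\mu^{-1}I$ is a Schur complement in $n^{-1}X_{J\cup\{j\}}^\top X_{J\cup\{j\}}$. This matrix has kernel $\ker L_{-j}$, of dimension $r_j$, and its nonzero eigenvalues are at least $1/(4\mu^3)=2\tau$.

By (4) and (F1), $\hat W_j$ has exactly $r_j$ columns for every $j$. This gives the bit count, and $\hat B_j=0$ for $j\notin J$. For $j\in J$, some orthonormal basis $W_j$ of $\ker L_{-j}$ satisfies
$$\|\hat W_j-W_j\|_F\le C\sqrt{r_j}\,\xi.$$
This bound includes the rounding error, which is at most $\sqrt{rr_j}/n\le\sqrt{r_j/n}$.

Let $W$ collect the $W_j$. The matrix $LW$ is block diagonal, and its $j$-th block has the same singular values as $LW_j$. Hence $\sigma_r(LW)\ge1/(2\mu)$ and $\sigma_r(W)\ge1/(2\mu^2)$. Since $\|\hat W-W\|_F\le C\sqrt r\,\xi$ is small, $\|\hat W^{-1}\|_{op}\le C$.

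Put $\Gamma_j=A_jW_j=X_j^+Z\hat QW_j$ and $\hat\Gamma_j=X_j^+Y\hat Q\hat W_j$. Then
$$\|\hat\Gamma_j-\Gamma_j\|_F\le\|X_j^+Z\|_{op}\|\hat W_j-W_j\|_F+\|X_j^+E\|_{op}\|\hat W_j\|_F\le C\sqrt{r_j}\,\xi.$$
Because $\sigma_{r_j}(\Gamma_j)\ge1/(2\mu)$, both $\hat\Gamma_j$ and $\hat B_j$ have rank $r_j$. Finally, on the relevant rows $AW=\operatorname{diag}(\Gamma_j)$, so
$$\hat B\hat Q-A=\{\operatorname{diag}(\hat\Gamma_j-\Gamma_j)+A(W-\hat W)\}\hat W^{-1}.$$
This has Frobenius norm at most $C\sqrt r\,\xi$. Together with (5) and $\hat B=\hat B\hat Q\hat Q^\top$, it proves the theorem. ∎

**Proof of Corollary 2.** Each $X_{J\cup\{j\}}$ has at most $(r+1)q$ columns. By (F2) and a union bound, the design condition holds with $2\mu$. Given $X$, the norms of $P_jE$ and $P_0E$ are those of standard Gaussian matrices of sizes $q\times d$ and $r\times d$, where $r\le d$. Union bounds over all $j$ and over $J$, respectively, give
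$$\max_j\xi_j^2\le C(q+d+\log p)/n,\qquad\xi^2\le C(q+d)/n.$$
All these events hold together with probability at least $0.99$, and Theorem 1 applies. ∎

**Proof of the upper bound in Theorem 3.** Corollary 2 covers $\omega=0$, so let $\omega\ge1$.

*Step 1: the first stage.* Let $\Xi$ be the covariance of $(x_t,y_t)$, so that $\|\Xi\|_{op}\le C$. By Gaussian tail bounds, Bernstein's inequality and a union bound, with probability at least $0.99$ no pilot entry is clipped and every entry of $\tilde\Xi-\Xi$ is at most
$$\eta=C\sqrt{\log(np)/m_0}$$
in absolute value. We work on this event. By taking $C_0$ large, we can make $\eta$ smaller than any fixed negative power of $D$.

Let $K=\lfloor16\mu^6r/\gamma^2\rfloor\le CD^3$ and $R_j=\operatorname{Cov}(x_j,y\mid x_{\hat J})$. While $|\hat J|\le K$, all matrices involved have dimension at most $CD^4$. Hence
$$\|\tilde R_j-R_j\|_F\le D^C\eta\le\gamma/(4\mu).$$
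Each selected predictor therefore reduces $\operatorname{tr}\operatorname{Cov}(y\mid x_{\hat J})$ by at least $\|R_j\|_F^2/\mu\ge\gamma^2/(16\mu^3)$. The total reduction is at most $\operatorname{tr}(B^\top\Sigma B)\le r\mu^3$. So at most $K$ predictors are selected.

At termination, $\|R_j\|_F\le3\gamma/(4\mu)$ for all $j\notin\hat J$. Suppose $J'=J\setminus\hat J$ were nonempty. The stacked matrix $R_{J'}=\operatorname{Cov}(x_{J'}\mid x_{\hat J})B_{J'}$ would have squared Frobenius norm at least $|J'|\gamma^2/\mu^2$, a contradiction. Thus $J\subseteq\hat J$. Weyl's inequality and the Eckart–Young theorem now give
$$\operatorname{rank}(\tilde B_j)=r_j,\qquad\|\tilde B-B\|_F+\|\tilde\Sigma-\Sigma_{JJ}\|_{op}\le D^C\eta.\tag{6}$$
In particular, $\|\tilde B\|_{op}\le2\mu$ and $\sigma_{r-\omega}(\tilde B)\ge1/(2\mu)$. It follows that $\operatorname{rank}(N)\le\omega$, that $\|F\|_F^2\le Cr$, and that the eigenvalues of $\Omega$ lie in $[(2\mu)^{-2},(2\mu)^2]$.

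From now on, we condition on the pilot data and restrict all quantities to $J$.

*Step 2: the weighted interference is bounded by the overlap.* We claim that
$$\sum_j\sum_{i\ne j}\|\tilde B_i\Omega\Pi_j\|_F^2\le4\mu^2\omega.\tag{7}$$
The singular values of $A=\tilde B\Omega^{1/2}$ are at most one, and at least $r-\omega$ of them equal one. Let $\Pi_j'$ project onto the row space of $A_j$. Since $\Omega^{1/2}\Pi_j=\Pi_j'\Omega^{1/2}\Pi_j$, we have $\|\tilde B_i\Omega\Pi_j\|_F\le2\mu\|A_i\Pi_j'\|_F$. Moreover,
$$\sum_{i\ne j}\|A_i\Pi_j'\|_F^2=\|A\Pi_j'\|_F^2-\|A_j\|_F^2\le r_j-\|A_j\|_F^2.$$
The right side sums to $r-\|A\|_F^2\le\omega$, which proves (7).

*Step 3: bias and variance.* Put $\Delta=B-\tilde B$, and ignore the final rounding for now. The vectors $x'$ and $x''$ are conditionally independent with mean $UU^\top x$. Hence
$$\mathbb EG^{(1)}=F\tilde B^\top\Sigma\Delta+F\Delta^\top\Sigma\Delta,\qquad\mathbb EG^{(2)}=N\Sigma\Delta,\qquad\mathbb EG_j^{(3)}=(\Sigma\Delta)_j.$$
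Since $F\tilde B^\top+N=UU^\top$,
$$\mathbb E\hat G=\mathcal P(\Sigma\Delta\Omega)+F\Delta^\top\Sigma\Delta\Omega.\tag{8}$$

Let $w=(x,y,x',x'')$. The integer rounding errors are conditionally independent, centered and bounded by one. Therefore $\mathbb E(a^\top w)^4\le C\|a\|^4$ for every vector $a$. By the Cauchy–Schwarz inequality, any fixed matrices $A'$ and $A''$ satisfy
$$\mathbb E\|(A'w)(A''w)^\top\|_F^2\le C\|A'\|_F^2\|A''\|_F^2.$$
Apply this to each average, using $\|\tilde B\|_F^2\le C(r\wedge d)$. The total variances of $G^{(1)}$, $G^{(2)}$ and $G_j^{(3)}\Omega\Pi_j$ are at most $C$ times
$$\frac{rd}n,\qquad\operatorname{rank}(N)\Big(\frac dn+\frac{r\wedge d}m\Big),\qquad\frac{qr_j}n+\frac qm\sum_{i\ne j}\|\tilde B_i\Omega\Pi_j\|_F^2,$$
respectively. By (7) and $m^{-1}\le C(n^{-1}+r/b)$,
$$\mathbb E\|\hat G-\mathbb E\hat G\|_F^2\le C\left\{\frac{r(q+d)}n+\frac{\omega rq+\operatorname{rank}(N)\,r(r\wedge d)}b\right\}.\tag{9}$$
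The at most $2rqd$ entries of the final broadcast have bounded second moments. With probability at least $0.99$, none is clipped, and rounding then changes $\hat G$ by at most $D^C/n$.

*Step 4: the correction.* Using $B_j=B_jB_j^+B_j$, we obtain
$$(\Delta-\mathcal P\Delta)_j=(I-U_jU_j^\top)B_j(I-\Pi_j)=(I-U_jU_j^\top)\Delta_jB_j^+\Delta_j(I-\Pi_j).$$
Thus $\|\Delta-\mathcal P\Delta\|_F\le\|\Delta\|_F^2/\gamma$.

On the range of $\mathcal P$, the map $Z\mapsto\mathcal P(\tilde\Sigma Z\Omega)$ is self-adjoint with eigenvalues at least $c$. By (2), it sends $\hat\Delta-\mathcal P\Delta$ to
$$\hat G-\mathcal P(\Sigma\Delta\Omega)+\mathcal P\{(\Sigma-\tilde\Sigma)\Delta\Omega\}+\mathcal P\{\tilde\Sigma(\Delta-\mathcal P\Delta)\Omega\}.$$
With $\hat G$ denoting the unrounded version, (6) and (8) imply
$$\|\hat B-B\|_F\le C\|\hat G-\mathbb E\hat G\|_F+D^C(\eta^2+n^{-1}).$$
Under (3), the square of the last term is at most $1/(n\wedge b)\le1/n+1/b$. Now (9) and Markov's inequality give the stated error bound, except with a further probability of $0.01$.

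*Step 5: communication.* The first stage and the final broadcast cost at most
$$(K+1)M+C(Kqm_0+rqd)\log n\le b/2$$
bits, by (3). The unary codes have expected total length at most $Crm$. If the constant defining $m$ is small, their length exceeds $b/2$ with probability at most $0.01$. The total failure probability is below $1/4$. ∎

**Proof of the upper bound in Theorem 6.** The value of the error covariance was used only in $\mathbb EG^{(1)}$, which vanishes when $F=0$. The preceding proof therefore applies, with $\operatorname{rank}(N)=r$ in (9). The remainder $1/b$ is now absorbed even when $\omega=0$. ∎

## Appendix B. Proofs of the lower bounds

Call a smooth family of centered nondegenerate Gaussian laws of $(x,y)$ *hidden* if its covariance depends on $\theta\in\mathbb R^h$ only through blocks $\operatorname{Cov}(x_i,x_j)$ with $i$ and $j$ on different nodes. Write $H_a=\partial\Sigma/\partial\theta_a$, and let $\nu$ index the nodes.

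Fix $Y$ and all random seeds, whose joint law does not depend on $\theta$. A $b$-bit protocol then has at most $2^b$ transcripts $\pi$. The inputs that produce a given transcript form a product set across the nodes. Let $p_\theta(\pi)$ be the conditional probability of $\pi$, and put
$$\mathcal I_a(\theta)=\sum_\pi\frac{\{\partial_ap_\theta(\pi)\}^2}{p_\theta(\pi)}.$$
The sum is over transcripts of positive probability, a set that does not depend on $\theta$.

**Lemma 7.** *In a hidden family, suppose $\operatorname{Cov}(x\mid y)\succeq\kappa I$ at $\theta_0$. Then every $b$-bit protocol satisfies, for every $n$,*
$$\sum_a\mathcal I_a(\theta_0)\le\frac{2b}{\kappa^2}\max_\nu\Big\|\sum_a(H_a^2)_{\nu\nu}\Big\|_{op}.$$

**Proof.** Given $Y$, the rows of $X$ are independent Gaussian vectors. Their means do not depend on $\theta$, and their covariance $K_\theta$ has derivatives $H_a$. Near $\theta_0$, represent $X=W+\sqrt\kappa Z$ with $W$ and $Z$ independent. The rows of $W$ are Gaussian with those means and covariance $K_{\theta_0}-\kappa I$. The rows of $Z$ are i.i.d. $N(0,I+(K_\theta-K_{\theta_0})/\kappa)$.

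Let $z_\nu$ be the vectorized part of $Z$ that belongs to node $\nu$. At $\theta_0$, these vectors are independent standard Gaussians. The score for $\theta_a$ is
$$\zeta_a=\sum_{\nu<\nu'}z_\nu^\top G_{\nu\nu'}z_{\nu'},\qquad G=G_a=\kappa^{-1}H_a\otimes I_n.$$
By Jensen's inequality,
$$\mathcal I_a=\mathbb E\big[\mathbb E(\zeta_a\mid\pi)^2\big]\le\mathbb E\big[\mathbb E(\zeta_a\mid\pi,W)^2\big].$$
It therefore suffices to work with a fixed $W$.

By the product structure, the $z_\nu$ remain independent given $\pi$. Their conditional covariances $\Gamma_\nu$ are positive definite, because the conditional laws have densities. Expand $\zeta_a$ around the conditional means. The centered bilinear terms are uncorrelated with each other and with the linear terms. Hence
$$\operatorname{Var}(\zeta_a\mid\pi)\ge\sum_{\nu<\nu'}\operatorname{tr}(\Gamma_\nu G_{\nu\nu'}\Gamma_{\nu'}G_{\nu\nu'}^\top).$$
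Diagonalize $\Gamma_\nu$ and $\Gamma_{\nu'}$, and apply $\lambda\lambda'\ge1+\log\lambda+\log\lambda'$ to each pair of eigenvalues. This gives
$$\operatorname{Var}(\zeta_a\mid\pi)\ge\sum_{\nu<\nu'}\|G_{\nu\nu'}\|_F^2+\sum_\nu\operatorname{tr}\{(G^2)_{\nu\nu}\log\Gamma_\nu\}.$$
The first sum equals $\mathbb E\zeta_a^2$. With $\Lambda_\nu=-\mathbb E\log\Gamma_\nu$, it follows that
$$\mathbb E\big[\mathbb E(\zeta_a\mid\pi)^2\big]\le\sum_\nu\operatorname{tr}\{(G_a^2)_{\nu\nu}\Lambda_\nu\}.\tag{10}$$

Now $\Lambda_\nu\succeq I-\mathbb E\Gamma_\nu\succeq0$. Since the Gaussian law maximizes entropy for a given covariance,
$$\sum_\nu\operatorname{tr}\Lambda_\nu=-\mathbb E\log\det\operatorname{Cov}(\operatorname{vec}Z\mid\pi)\le2I(Z;\pi)\le2b\log2,$$
where $I(Z;\pi)$ is the mutual information. Summing (10) over $a$ proves the lemma. ∎

The next lemma is a periodic form of the van Trees argument (see Gill and Levit, 1995).

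**Lemma 8.** *Consider a hidden family that is $2\pi$-periodic in each of its $h$ parameters. Suppose every $(b+h)$-bit protocol has $\sum_a\mathcal I_a\le h/25$ everywhere. Then no $b$-bit protocol lets designated nodes output numbers $\hat c_a$ such that*
$$\mathbb P_\theta\Big\{\sum_a(\hat c_a-\cos\theta_a)^2\le h/400\Big\}\ge3/4\quad\text{for every }\theta.$$

**Proof.** Suppose such a protocol exists. Append the signs $s_a\in\{-1,1\}$ of the $\hat c_a$ to its transcript. Draw $\theta$ uniformly from $[0,2\pi]^h$, and let $T=h^{-1}\sum_as_a\cos\theta_a$.

We always have $s_a\cos\theta_a\ge-|\cos\theta_a|$ and $s_a\cos\theta_a\ge|\cos\theta_a|-2|\hat c_a-\cos\theta_a|$. Using the second bound on the success event and the first on its complement gives
$$\mathbb ET\ge\tfrac12\mathbb E|\cos\theta_1|-\tfrac1{10}>\tfrac15.$$
On the other hand, integration by parts in $\theta_a$ gives
$$\mathbb E[s_a\cos\theta_a]=-\mathbb E\sum_\pi s_a(\pi)\sin\theta_a\,\partial_ap_\theta(\pi)\le\mathbb E\sqrt{\mathcal I_a}.$$
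Hence $\mathbb ET\le1/5$, a contradiction. ∎

In the minimax constructions below, the relevant predictors are labeled $1,\dots,r$ and are placed on distinct nodes. The first coordinate of $x_j$ is denoted by $f_j$. Coordinates that are not specified are independent standard Gaussians with zero coefficients.

For $1\le k\le r$, there is a real $r\times r$ projector of rank $k$ whose diagonal entries all equal $k/r$ (Horn, 1954). Take $k=r-\omega$, and write this projector as $VV^\top$, where $V\in\mathbb R^{r\times d}$ has rows $v_j^\top$.

**Proof of the lower bound in Theorem 3.**

*The centralized term.* Take $\Sigma=I$ and $B_j^0=e_1v_j^\top$. The linear spaces $\{(u_jv_j^\top)_j\}$ and $\{(e_1w_j^\top)_j\}$ both contain $B^0$, and have dimensions $rq$ and $rd$. Their points within distance $1/(2\sqrt r)$ of $B^0$ satisfy (C3) and (C4).

Use the larger space, of dimension $h\ge6$, and let $\rho^2=h/(200n)$. By (3), the ball of radius $4\rho$ around $B^0$ lies in the class. It contains at least $2^h$ points that are $2\rho$-separated. The Kullback–Leibler divergence between two of them is $n\|B-B'\|_F^2/2\le32n\rho^2$. By Fano's inequality, every estimator has squared error at least $\rho^2$ with probability at least $1/2$ at one of these points. Thus $\mathcal R\ge cr(q+d)/n$.

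*The communication term.* Let $\omega\ge1$ and
$$S=I-(r/\omega)(I-VV^\top).$$
This symmetric matrix satisfies
$$S_{jj}=0,\qquad SV=V,\qquad(S^2)_{jj}=k/\omega,\qquad\|S\|_{op}\le r.$$
Put $\ell=\lfloor(q-1)/2\rfloor\ge q/4$, $h=r\ell$, $\rho^2=\omega r/(1600kb)$ and $\delta^2=\rho^2\ell$. Define
$$\delta_j=\rho(\cos\theta_{j1},\sin\theta_{j1},\dots,\cos\theta_{j\ell},\sin\theta_{j\ell})^\top\in\mathbb R^{q-1},$$
padded with a zero if necessary. Each $\delta_j$ has norm $\delta$.

Write $x_j=(f_j,z_j)$. Let $\Sigma$ equal the identity except for the blocks
$$\operatorname{Cov}(z_j,f_i)=-S_{ji}\delta_j$$
and their transposes, and let
$$B_j=\begin{pmatrix}1\\\delta_j\end{pmatrix}v_j^\top.$$
Under (3), $\|\Sigma-I\|_{op}\le\delta r\le1/2$. Also, $B^\top B=(1+\delta^2)V^\top V$ and $\|B_j\|_{op}\ge r^{-1/2}$. So these models lie in $\mathcal M(r,\omega)$, and
$$\operatorname{Cov}(x\mid y)=(\Sigma^{-1}+BB^\top)^{-1}\succeq I/4.$$
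From $SV=V$, we obtain
$$\operatorname{Cov}(f_j,y)=(1-\delta^2)v_j^\top,\qquad\operatorname{Cov}(z_j,y)=0,\qquad\operatorname{Cov}(y)=I+(1-\delta^2)V^\top V.$$
None of these depends on $\theta$. Since $S_{jj}=0$, the family is hidden.

For $a=(j,l)$, we have $H_a=-\rho(g_as_j^\top+s_jg_a^\top)$. Here $g_a$ is the unit vector $\rho^{-1}\partial_a\delta_j$, placed on the coordinates of $z_j$. The vector $s_j$ has entries $S_{ji}$ on the coordinates $f_i$. These two vectors are orthogonal, so
$$H_a^2=\rho^2\{(k/\omega)g_ag_a^\top+s_js_j^\top\}.$$
At the node holding predictor $i$, the diagonal block of $\sum_aH_a^2$ is therefore
$$\frac{\rho^2k}\omega\Big(\sum_lg_{il}g_{il}^\top+\ell e_1e_1^\top\Big),$$
which has norm $\rho^2k\ell/\omega$. As $h\le b$, Lemma 7 bounds the total information of a $(b+h)$-bit protocol by $64b\rho^2k\ell/\omega=h/25$.

The owner of $X_j$ can compute $\hat c_{jl}=(\hat B_jv_j)_{2l}/(\rho\|v_j\|^2)$. These numbers satisfy
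$$\sum_a(\hat c_a-\cos\theta_a)^2\le\frac r{k\rho^2}\|\hat B-B\|_F^2.$$
Lemma 8 gives $\mathcal R\ge k\rho^2h/(400r)\ge c\,\omega rq/b$. ∎

For the next two proofs, split $(f_1,\dots,f_r)$ into groups $f^{(1)}$ and $f^{(2)}$ of sizes $r'=\lfloor r/2\rfloor$ and $r''=r-r'$.

**Proof of Corollary 4.** Let $\omega\ge1$. For large $C_1$, budgets of order $\omega nq/(q+d)$ satisfy (3) and exceed $r^2\log n$. The claim follows from Theorem 3 and the monotonicity of $\mathcal R$ in $b$.

Let $\omega=0$. Corollary 2 gives the upper bound. For the lower bound, draw $L\in\mathbb R^{r''\times r'}$ with i.i.d. entries uniform on $[-1/r,1/r]$, so that $\|L\|_{op}\le1/2$. Let $f^{(1)}$ and $g$ be independent standard Gaussian vectors, and put
$$f^{(2)}=g+Lf^{(1)},\qquad y=(f^{(1)},g,0)+\epsilon.$$
The nonzero rows of $B$ are $(I,-L^\top,0)$ for the first group and $(0,I,0)$ for the second. The model lies in $\mathcal M(r,0)$.

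The nodes of the first group must estimate $L$, but their data, including $Y$, are independent of $L$. Given these data and the seeds, their joint output takes at most $2^b$ values. Hence the probability of squared error at most $\varrho$ is at most $2^b(r\sqrt\varrho)^{r'r''}$. For $\varrho$ of order $r(q+d)/n$, we have $r^2\varrho\le n^{-1/2}$. Success probability $3/4$ thus requires $b\ge cr^2\log n$. ∎

**Proof of the lower bound in Theorem 6.** The class contains $\mathcal M(r,\omega)$, so only the term $r^2(r\wedge d)/b$ needs proof.

Let $k'=r'\wedge d$ and $k''=r''\wedge d$. Choose $V_1\in\mathbb R^{r'\times k'}$ and $V_2\in\mathbb R^{r''\times k''}$, each with orthonormal columns and rows of equal norm. Let $A\in\mathbb R^{r\times d}$ stack $(V_1,0)$ and $(0,V_2)$. Then $A^\top A$ is diagonal, with $r\wedge d$ nonzero entries, each equal to 1 or 2. Every row of $A$ has norm at least $r^{-1/2}$.

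Put $h=r''k'$, $\rho^2=r''/(20000b)$ and $\Theta=(\cos\theta_{jl})\in\mathbb R^{r''\times k'}$. Define a Gaussian law by
$$\operatorname{Cov}(f)=I+H,\quad H=\rho\begin{pmatrix}0&V_1\Theta^\top\\\Theta V_1^\top&0\end{pmatrix},\quad\operatorname{Cov}(f,y)=A,\quad\operatorname{Cov}(y)=5I.$$
Under (3), $\|H\|_{op}\le\rho\sqrt h\le1/(160\sqrt r)$.

The coefficient matrix of $f$ is $B_f=(I+H)^{-1}A$. Its $r\wedge d$ singular values lie in $[2/3,2\sqrt2]$, and its rows have norm at least $1/(2\sqrt r)$. The error covariance $5I-A^\top B_f$ has eigenvalues in $[1,5]$. So the family is admissible. It is hidden, with $\operatorname{Cov}(x\mid y)\succeq I/10$.

Each $H_{(j,l)}^2$ is $\rho^2\sin^2\theta_{jl}$ times the sum of two projectors. One is onto the $j$-th coordinate of the second group, and the other is onto the $l$-th column of $V_1$. The diagonal entries of $\sum_aH_a^2$ are therefore at most $\rho^2\max\{k',r''k'/r'\}\le2\rho^2k'$. Lemma 7 bounds the total information of a $(b+h)$-bit protocol by $800b\rho^2k'=h/25$.

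Finally, $A-B_f=HA-H^2B_f$. The second block of $HA$ is $\rho(\Theta,0)$, and
$$\|H^2B_f\|_F\le4\rho^2h\le\rho\sqrt h/40.$$
Thus $\|\hat B-B\|_F\le\rho\sqrt h/40$ would let the owners in the second group estimate $\Theta$ within $\sqrt h/20$. Lemma 8 gives $\mathcal R^{\mathrm u}\ge\rho^2h/1600\ge cr^2(r\wedge d)/b$. ∎

**Proof of Theorem 5.** Constants in this proof may depend on the model. Let $O_j$ and $\Pi_j$ project onto the column and row spaces of $B_j$. Let $\Pi$ project onto the row space of $B$, and $\Pi_{-j}$ onto the sum of the row spaces of the $B_i$, $i\ne j$. Denote the ranks of $\Pi$ and $\Pi_{-j}$ by $k$ and $k_{-j}$. Then $k-k_{-j}\le r_j$. Since $\omega(B)>0$, this inequality is strict for some $j$.

*Step 1: a direction that no single node sees.* The matrices $Z=Z\Pi$ with $(I-O_j)Z_j(I-\Pi_j)=0$ for all $j$ form a space of dimension $\sum_j\{r_jk+(q-r_j)r_j\}$. On this space, impose
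$$O_j(\Sigma Z)_j=0,\qquad(I-O_j)(\Sigma Z)_j(\Pi-\Pi_{-j})=0\qquad\text{for all }j.$$
These amount to at most $\sum_j\{r_jk+(q-r_j)(k-k_{-j})\}$ linear equations, which is fewer than the dimension. So there is a solution $Z\ne0$.

The rows of $(\Sigma Z)_j$ lie in the range of $\Pi_{-j}$, and its columns are orthogonal to those of $B_j$. Hence $(\Sigma Z)_j=-\sum_{i\ne j}L_{ji}B_i$ for some matrices $L_{ji}$ with $O_jL_{ji}=0$. Set $L_{jj}=0$ and $H=L+L^\top$. Then $L^\top B=0$, the diagonal blocks of $H$ vanish, and
$$HB=-\Sigma Z,\qquad B^\top\Sigma Z=0.\tag{11}$$

*Step 2: the curve.* Put $\Sigma^{(u)}=\Sigma+uH$ and
$$B_j^{(u)}=(I+uZ_jB_j^+)\,B_j\,\{I+uB_j^+Z_j(I-\Pi_j)\}.$$
For small $u$, the ranks are preserved and $B^{(u)}=B+uZ+O(u^2)$. By (11), $\operatorname{Cov}(x,y)$ and $\operatorname{Cov}(y)$ change by only $O(u^2)$.

Let $Q_u$ be the Gaussian law with predictor covariance $\Sigma^{(u)}$ and with these two blocks fixed at their initial values. The family $Q_u$ is hidden, and $Q_0$ is the given model. By Pinsker's inequality, $n$ observations from $Q_u$ and from the model at $u$ are within $C\sqrt n\,u^2$ in total variation.

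*Step 3: testing.* Choose $j$ with $Z_j\ne0$. Let its owner append one bit saying whether $\hat B_j$ is closer to $B_j$ or to $B_j^{(u)}$. If the conclusion failed for a sufficiently small $c$, this bit would be correct with probability at least $3/4$ under both models. The two transcript laws would then be at least $1/2$ apart in total variation.

By Lemma 7, the transcript laws under $Q_0$ and $Q_u$ are at most
$$\frac12\,\mathbb E\int_0^u\sqrt{\mathcal I(v)}\,dv\le Cu\sqrt{b+1}$$
apart. Thus $1/2\le C(u\sqrt{b+1}+\sqrt n\,u^2)$. This is false for $u=c(b+\sqrt n)^{-1/2}$ with $c$ small. ∎
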